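# Travel Limits of Forward-Moving Source-Seeking Flocks with Connectivity Preservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Jayawardhana gave a flocking law for unicycles under which the orientation-based cohesion error never grows, together with a safety filter formulated for forward-moving agents. We show that no controller can give a large group both guarantees on a long journey. Consider $n$ agents in an isotropic quadratic signal field that stay separated and keep their edges, and whose followers do not reverse. If $n$ is large and the error stays below a small constant, the flock can travel only a bounded distance. The tolerance and the distance bound are independent of $n$, and centralized control, unbounded inputs and arbitrary leader paths are allowed. For every tolerance $\epsilon$ below the desired spacing $d$, the leader's path on a long journey exceeds its displacement by a factor $e^{\Omega(\sqrt n)}$. For $\epsilon>0$, a nested tacking maneuver attains $e^{O(\sqrt n)}$ on prescribed trees when the communication range is large and the safety margin is small. For chains with $\epsilon>0$ and no separation requirement, we find the exact critical communication range.

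## I. Introduction

Flocking control has to reconcile cohesion with separation [3], and limited sensing adds the need to keep the network connected. A common design treats these tasks in two layers. A nominal law regulates a cohesion error, and a control barrier function (CBF) filter overrides it when safety is at risk.

Li and Jayawardhana [1] developed such a design for unicycles that follow a source-seeking leader using signal gradients. On a static graph, their orientation-based law makes the error norm of each follower nonincreasing [1, proof of Theorem III.4]. Their safety theorem [1, Theorem IV.7], like its single-robot predecessor [2], is stated for positive longitudinal velocities. With the filter active, the error is analyzed only at steady state, where the obstruction identified is a geometric conflict [1, Lemma IV.8]. This leaves open whether, in the absence of such a conflict, a better controller could keep the error small during the journey.

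Known limitations of large formations restrict the controller or its information. Disturbance amplification is established for linear controllers in [4], [5]. Farnam and Sarlette [6] extend it to nonlinear discrete-time controllers that are homogeneous and use local relative measurements. Chazelle's lower bound [7] concerns a prescribed averaging rule, and the CBF obstructions in [8], [9] concern the existence of safety certificates. These results do not restrict a centralized planner with unbounded inputs and no disturbances.

In this paper, we prove limits that apply to such a planner. The contributions, for an isotropic quadratic field and followers that do not reverse, are the following.

1. *Pinning of large flocks:* A sufficiently large collision-free flock that preserves its edges cannot travel far with a small error, whatever its graph.
2. *Exponential detour:* For every tolerance below $d$, long journeys require a detour exponential in the depth of the graph.
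3. *Matching constructions:* For suitable parameters, detours of order $e^{\Theta(n)}$ on chains and $e^{\Theta(\sqrt n)}$ on prescribed trees are attained. The critical range of a chain is found exactly when separation is waived.

Several ideas come from elsewhere. The closest is the observation of Levi and Tabachnikov [10], developed by Molodyk [11], that a bicycle's front track oscillates more than its rear track. We need a quantitative form that survives averaging over neighbors and bounded perturbations, and we obtain it from a variant of Łochowski's truncated variation [12]. Our energy estimate follows the pattern of Toupin's proof of Saint-Venant's principle [13]. The constructions use the zigzag approximation behind convex integration [14].

Section II formulates the problem. Section III presents the lower bounds and Section IV their sharpness. Section V gives an example, and Section VI concludes. The proofs are in the appendices.

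## II. Preliminaries and Problem Formulation

### A. Multi-unicycle System

There are $n\ge2$ agents, one leader $L$ and $n-1$ followers, with dynamics
$$\dot p_i=v_io_i,\qquad o_i=(\cos\theta_i,\sin\theta_i),\qquad \dot\theta_i=\omega_i .$$
The inputs are arbitrary integrable functions on an interval $[0,T]$. The field is $J(p)=-\frac12\|p-p^*\|^2$, which up to scaling is the field simulated in [1]. The gradient distance is then $\mu_{ij}=\|\nabla J(p_j)-\nabla J(p_i)\|=\|p_i-p_j\|$.

As in [1], the safety margin $d_r$, the desired spacing $d$ (written $d^*_{\nabla J}$ there) and the communication range $r$ satisfy $0<d_r<d<r$.

### B. Flocking Topology

Let $\mathcal G(t)$ be an undirected graph on the agents, with neighbor sets $\mathcal N_i(t)$ of size $N_i(t)$. Put $c_i=N_i^{-1}\sum_{j\in\mathcal N_i}p_j$. The orientation-based error of [1] is
$$\tilde e_i=\frac1{N_i}\sum_{j\in\mathcal N_i}\nabla J(p_j)-\nabla J(p_i)-d\,o_i=p_i-c_i-d\,o_i. \tag{1}$$

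**Definition II.1.** A motion, together with its graphs $\mathcal G(t)$, is *$\epsilon$-admissible* if the following hold on $[0,T]$.

- **A1 (Forward motion).** Every follower has $v_i\ge0$.
- **A2 (Connectivity preservation).** The graph $\mathcal G(0)$ is connected, no edge is removed, and $\mu_{ij}(t)\le r$ on every edge of $\mathcal G(t)$.
- **A3 (Separation).** $\mu_{ij}(t)\ge d_r$ for all $i\ne j$.
- **A4 (Cohesion).** Every follower has $\|\tilde e_i(t)\|\le\epsilon$.

Condition A1 is implied by the state space of [1, Theorem IV.7], and A2–A3 by the properties asserted there. The definition covers both graph models of [1]: a prescribed static graph, and the *proximity graph*, whose edges are the pairs with $\mu_{ij}<r$.

Graph distances always refer to the final graph $\mathcal G(T)$, and $B_k(i)$ is the ball of radius $k$ about $i$ in that graph. Packing discs of radius $d_r/2$ gives
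$$|B_k(i)|\le\Delta k^2\quad(k\ge1),\qquad N_i\le\Delta,\qquad \Delta:=(1+2r/d_r)^2. \tag{2}$$

### C. Problem Formulation

Let $\ell_i=\int_0^T|v_i|\,dt$ be the path length of agent $i$, and let $D=\|p_L(T)-p_L(0)\|$ be the leader's displacement.

***Cohesive Travel Problem:*** Given $n$ and $\epsilon$, decide whether $\epsilon$-admissible motions with arbitrarily large $D$ exist. If they do, determine how large the detour $\ell_L/D$ must be.

Admissibility does not depend on $p^*$, so any admissible motion can be regarded as a journey ending at the source. A bound on all admissible motions applies to every controller.

## III. Lower Bounds for Arbitrary Controllers

### A. Small Tolerance

**Theorem III.1 (Pinning).** *There are constants $\epsilon_0>0$, $n_0$ and $D_0$, depending only on $d_r,d,r$, such that every $\epsilon_0$-admissible motion of $n>n_0$ agents has $D\le D_0$.*

*Proof.* See Appendix C. ∎

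The mechanism is as follows. By (1), the centroid $c_i$ stays close to $p_i-do_i$, and for a forward-moving agent this path oscillates more than $p_i$. A suitable measure of oscillation is therefore almost subharmonic on the graph. Its total excess must pass through the leader's edges, each of which carries at most $2r$. On a long journey, however, there is an agent with excess of order $1/k$ at each distance $k$, over a long range, from a slow agent. The harmonic series gives a contradiction.

**Corollary III.2.** *Let $n>n_0$, and let a closed-loop trajectory satisfy A1–A3. If the leader starts farther than $D_0$ from the source and converges to it, then some follower's error exceeds $\epsilon_0$, even if all errors are initially zero.*

*Proof.* Apply Theorem III.1 on an interval with $D>D_0$. ∎

This does not contradict [1], which makes no claim about transient errors under the filter. It shows that such a guarantee cannot be added.

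**Remark III.3.** The obstruction persists for nearby fields. If $\|\nabla^2J+I\|\le\kappa\le\frac12$ everywhere, then $\nabla J(p_j)-\nabla J(p_i)$ differs from $p_i-p_j$ by at most $\kappa\|p_i-p_j\|$. An $\epsilon$-admissible motion for this field is thus $(\epsilon+2\kappa r)$-admissible for the isotropic field with parameters $d_r/2,d,2r$. Theorem III.1 applies when $\epsilon$ and $\kappa$ are small.

### B. Arbitrary Tolerance

The next bound holds for every relative error below 100%.

**Theorem III.4 (Exponential Detour).** *Let $0\le\epsilon<d$ and $\gamma=(d-\epsilon)/(2r)$. Consider an $\epsilon$-admissible motion with $D\ge4rn+r\Delta/\gamma$, and let $K$ be the largest graph distance from the leader. Then*
$$\ell_L\ge\frac{\gamma}{2\Delta}(1+\gamma)^{K-1}D,\qquad K\ge\sqrt{n/\Delta}.$$

*Proof.* See Appendix A. ∎

If the leader's speed is bounded, this is also a lower bound on the travel time.

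## IV. Sharpness of the Bounds

### A. Critical Range of a Chain

A *chain* is the static path graph on $L=0,1,\dots,m$, where $m=n-1$. For $0\le\epsilon<d$, define
$$F(x)=\sqrt{x^2+4d^2}-2\epsilon,\qquad \rho_1=d-\epsilon,\qquad \rho_{j+1}=F(\rho_j).$$
The function $F$ is increasing on $[0,\infty)$. For $\epsilon>0$, the difference $F(x)-x$ has the sign of $\rho_\infty-x$, where
$$\rho_\infty=(d^2-\epsilon^2)/\epsilon ,$$
so $\rho_j$ increases to $\rho_\infty$. For $\epsilon=0$ we have $\rho_j=d\sqrt{4j-3}$, and we put $\rho_\infty=\infty$.

**Theorem IV.1 (Critical Range).** *Let $0\le\epsilon<d$, and consider chain motions satisfying A1, A2 and A4.*

- **P1.** *If $r<\rho_m$, every such motion has $D\le \dfrac{mr^2}{2(d-\epsilon)}+2mr$.*
- **P2.** *If $r>\rho_m$ and $\epsilon>0$, there are such motions with arbitrarily large $D$.*

*Proof.* See Appendices D and E. ∎

### B. Collision-free Travel

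The motions in P2 resemble sailing against the wind. Each follower avoids the headings that would overstretch its link toward the leader, and advances by tacking. The next agent toward the leader accommodates each of these turns by tacking on a finer scale. The same maneuver can maintain separation.

**Theorem IV.2 (Optimal Order of the Detour).** *Let $0<\epsilon<d$. In each case below there are $\epsilon$-admissible motions with arbitrarily large $D$ and the stated properties. The constant $C$ depends only on $\epsilon,d_r,d,r$.*

- **P1.** *If $r>2\rho_\infty+d_r$, then for every $n$ the graph can be a chain, with $\ell_L\le C^nD$.*
- **P2.** *If $r=4d$ and $\epsilon>\frac{\sqrt5-1}{2}d$, then for every $n\ge3$ the graph can be a chain that equals the proximity graph at all times, with $\ell_L\le C^nD$.*
- **P3.** *If $r\ge22d^2/\epsilon$ and $d_r\le\epsilon^3/(1300d^2)$, then for infinitely many $n$ the graph can be a prescribed static tree, with $\ell_L\le C^{\sqrt n}D$.*

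*Proof.* See Appendix E. ∎

Theorem III.1 therefore needs a small tolerance. In these parameter ranges, Theorem III.4 also has the correct order of exponent, both for chains ($K=n-1$) and over all graphs.

**Remark IV.3.** The constructed motions satisfy the distance and error constraints strictly. Approximating the inputs in $L^1$ makes them smooth with all $v_i>0$. Slowing time then meets any positive bounds on speed, acceleration and turning rate.

## V. An Example

Let $r=4d$, and fix a unit vector $u$. Place a chain on a line so that its links $p_k-p_{k-1}$, read from the far end, are $du,3du,du,3du,\dots$. Its proximity graph is the chain, and every follower has $p_k-c_k=\pm du$. Choosing $o_k=\pm u$ accordingly gives a safe configuration with zero error for every $n$. Hence the obstruction in Corollary III.2 is not a geometric conflict.

This configuration can translate along $u$ at any speed with zero error, provided that the followers with $o_k=-u$ reverse. Condition A1 is therefore essential.

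Under A1, Theorem IV.1 shows that a chain with five followers cannot travel far at zero error, because $\rho_5=\sqrt{17}\,d>r$. Sufficiently long chains cannot do so for any $\epsilon<(\sqrt5-2)d\approx0.236d$. For $\frac{\sqrt5-1}2d<\epsilon<d$, where $\frac{\sqrt5-1}2\approx0.618$, arbitrarily long chains can travel, and the optimal detour is $e^{\Theta(n)}$.

## VI. Conclusions

In an isotropic field, a large forward-moving flock cannot combine long journeys, separation, edge preservation and a small orientation-based error. For suitable parameters, a larger tolerance below $d$ restores mobility, at an unavoidable exponential cost.

The constants in our proof of Theorem III.1 are exponential in $\Delta r^2/d^2$, and we do not claim that they are sharp. It remains open whether the critical tolerance on general graphs has the order $d^2/r$ found for chains, and whether the detour $e^{O(\sqrt n)}$ is attainable on proximity graphs.

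## Appendix A. Proof of Theorem III.4: Exponential Detour

Put $w_i=\int_0^TN_i|v_i|\,dt$, so that $\ell_i\le w_i\le\Delta\ell_i$, and write $w(S)=\sum_{i\in S}w_i$. Let $\partial S$ be the set of agents outside $S$ that are adjacent to $S$ in $\mathcal G(T)$.

**Lemma A.1.** *In an $\epsilon$-admissible motion, every set $S$ of followers satisfies*
$$(d-\epsilon)\,w(S)\le r\,w(\partial S)+\tfrac12r^2\Delta|S|. \tag{3}$$

*Proof.* For each edge $(i,j)$ meeting $S$, integrate $\langle p_i-p_j,\dot p_i-\dot p_j\rangle$ over the time interval in which the edge is present. Each integral is at most $r^2/2$, and there are at most $\Delta|S|$ such edges.

In the sum of these integrals, the terms containing $\dot p_i$ with $i\in S$ give $\int N_i\langle p_i-c_i,\dot p_i\rangle\,dt\ge(d-\epsilon)w_i$, by A1 and A4. The terms containing $\dot p_j$ with $j\in\partial S$ give at least $-rw_j$. ∎

Every agent is always within $rn$ of the leader. The hypothesis on $D$ therefore gives
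$$w_i\ge D-2rn\ge D/2\ge r^2\Delta/(d-\epsilon).$$
The last term of (3) is then at most half of the left side, so $w(\partial S)\ge\gamma w(S)$.

Let $S_k$ be the set of agents at distance at least $k$ from $L$. We obtain $w(S_{k-1})\ge(1+\gamma)w(S_k)$ for $2\le k\le K$, and hence
$$\Delta\ell_L\ge w_L\ge\gamma w(S_1)\ge\gamma(1+\gamma)^{K-1}D/2 .$$
Finally, (2) gives $n\le\Delta K^2$. ∎

## Appendix B. Oscillation of Forward Paths

For a continuous path $q:[0,T]\to\mathbb R^2$ of finite length and a number $A>0$, define
$$\Lambda_A(q)=\sup_{Q\ge1,\ t_0\le\dots\le t_Q}\ \frac1Q\Big(\sum_{k=1}^Q\|q(t_k)-q(t_{k-1})\|-A\Big).$$
The following properties are immediate from the definition.

- $\Lambda_A(q)$ is convex in $q$ and nonincreasing in $A$.
- $|\Lambda_A(q)-\Lambda_A(q')|\le2\|q-q'\|_\infty$.
- $\Lambda_A(q)\ge0$ (let $Q\to\infty$), with equality if $q$ has length at most $A$.
- A positive supremum is attained, since only finitely many $Q$ matter and the times range over a compact set.

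We call an inscribed polygon that attains the supremum *optimal*.

**Lemma B.1.** *Let an agent with $v\ge0$ have path $p$, heading $o$ and path length $\ell$. Put $b=p-do$.*

*(a) If $\ell\ge4A+d$, then $\Lambda_A(b)\ge d/4$.*

*(b) Suppose that $\lambda=\Lambda_A(p)>0$ is attained by a polygon with $Q\ge2$ sides. Let $V=\lambda+A/Q$ be its mean side length. Then*
$$\Lambda_A(b)\ge\lambda+\frac{d\lambda\min(\lambda,d)}{135V^2}-\frac{2d}Q .$$

*Proof of (a).* Start at a time $\tau$ with at least $d$ of path length remaining. Let $t$ be the first time at which $\int_\tau^tv=d$ or $\langle o(t),o(\tau)\rangle=\frac12$. Then
$$\langle b(t)-b(\tau),o(\tau)\rangle=\int_\tau^tv\,\langle o,o(\tau)\rangle+d\big(1-\langle o(t),o(\tau)\rangle\big)\ge d/2,$$
because both terms are nonnegative and one of them is at least $d/2$. This step can be performed $Q=\lfloor\ell/d\rfloor\ge4A/d$ times in succession. Hence $\Lambda_A(b)\ge d/2-A/Q\ge d/4$.

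*Proof of (b).* Put $h=\min(\lambda,d)/5$ and $q=p-ho$. We convert the optimal polygon of $p$ into a polygon inscribed in $q$.

*Step 1: A maximum principle.* Let $f$ be convex, and suppose that the last maximizer $t$ of $f\circ p$ on $[\tau,\tau']$ satisfies $t<\tau'$. Then every subgradient $\xi$ of $f$ at $p(t)$ satisfies
$$\langle\xi,o(t)\rangle\le0,\qquad\text{and hence}\qquad f(q(t))\ge f(p(t)). \tag{4}$$
Indeed, if $\langle\xi,o(t)\rangle>0$, then $v\ge0$ and the continuity of $o$ give $f(p(t'))\ge f(p(t))$ for $t'$ slightly larger than $t$. This contradicts the choice of $t$.

*Step 2: Optimal polygons turn at every vertex.* Write $y_k=p(t_k)$ and $f_k(y)=\|y-y_{k-1}\|+\|y-y_{k+1}\|$ for $0<k<Q$. The polygon has length $A+Q\lambda$, and deleting $y_k$ leaves length at most $A+(Q-1)\lambda$. Thus every optimal polygon satisfies
$$f_k(y_k)\ge\|y_{k+1}-y_{k-1}\|+\lambda=f_k(y_{k+1})+\lambda. \tag{5}$$
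By the triangle inequality, every side has length at least $\lambda/2>h$.

For each odd $k<Q$, replace $t_k$ by the last maximizer of $f_k\circ p$ on $[t_{k-1},t_{k+1}]$. The polygon remains optimal, and $t_k<t_{k+1}$ by (5).

*Step 3: Moving the odd vertices gains length.* Fix an odd $k<Q$ and write $o=o(t_k)$. Put
$$a_\pm=y_k-y_{k\pm1},\qquad \hat a_\pm=\frac{a_\pm}{\|a_\pm\|},\qquad \alpha_\pm=-\langle\hat a_\pm,o\rangle,\qquad \sigma_k=\|a_+\|+\|a_-\|.$$
The gradient of $f_k$ at $y_k$ is $\hat a_++\hat a_-$, so (4) gives $\alpha_++\alpha_-\ge0$.

A nonzero vector $z$ with orthogonal components $z_1,z_2$ satisfies $\|z\|\ge z_1+z_2^2/(2\|z\|)$. Since $\|a_\pm-ho\|\le\sigma_k$, it follows that
$$\|a_\pm-ho\|\ge\|a_\pm\|+h\alpha_\pm+\frac{h^2(1-\alpha_\pm^2)}{2\sigma_k}.$$
Resolving $\hat a_++\hat a_-$ along and across $o$ gives
$$\|\hat a_++\hat a_-\|^2\le2(\alpha_++\alpha_-)+2(2-\alpha_+^2-\alpha_-^2).$$
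Moreover, (5) gives
$$\lambda\sigma_k\le\sigma_k^2-\|a_+-a_-\|^2=\|a_+\|\|a_-\|\,\|\hat a_++\hat a_-\|^2\le\tfrac14\sigma_k^2\|\hat a_++\hat a_-\|^2 .$$
Combining these three estimates with $h\le2\sigma_k$, we obtain
$$f_k(q(t_k))-f_k(y_k)\ge\frac{h^2}{4\sigma_k}\|\hat a_++\hat a_-\|^2\ge\frac{h^2\lambda}{\sigma_k^2}.$$
There are at least $Q/3$ odd indices $k<Q$, and their $\sigma_k$ sum to at most $QV$. By Jensen's inequality, moving all these vertices to $q(t_k)$ gains at least $Qh^2\lambda/(27V^2)$.

*Step 4: Moving the other vertices costs at most $2h$.* Move the endpoints to $q(t_0)$ and $q(t_Q)$, which costs at most $2h$. For even $k$ with $0<k<Q$, let
$$f(y)=\|y-q(t_{k-1})\|+\|y-q(t_{k+1})\|.$$
Since $|f-f_k|\le2h$, inequality (5) gives $f(y_k)-f(y_{k+1})\ge\lambda-4h>0$. By (4), there is a $t\in[t_{k-1},t_{k+1}]$ with $f(q(t))\ge f(y_k)$. Moving $y_k$ to $q(t)$ loses no length and preserves the order of the times.

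The resulting polygon is inscribed in $q$, so
$$\Lambda_A(q)\ge\lambda+\frac{h^2\lambda}{27V^2}-\frac{2h}Q .$$
Since $q=(1-h/d)p+(h/d)b$, convexity gives $\Lambda_A(b)-\lambda\ge(d/h)(\Lambda_A(q)-\lambda)$. This proves (b). ∎

## Appendix C. Proof of Theorem III.1: Pinning

### A. Constants

Let $\gamma_0=d/(4r)$. For an integer $R\ge2$, put $M=2\lceil\log_2(16rR/d)\rceil$, and let $k_0$ be the least positive integer with
$$\gamma_0(1+\gamma_0)^{k_0-1}\ge5\cdot2^M\Delta^2R^2 .$$
Since $k_0=O(\log R)$, we can fix $R$ so large that
$$\sum_{k=k_0}^{R-1}\frac1k>15000\,\frac{\Delta r^2}{d^2}. \tag{6}$$
Set
$$\epsilon_0=\frac d{3\Delta R^2},\qquad n_0=\Delta R^2,\qquad A_*=\frac{24r^2\Delta^2R^3}d,\qquad D_0=(4\Delta^2R^2+1)(A_*+2rR).$$

### B. Reduction to a Locally Constant Graph

Call a motion *settled* if every edge of its final graph that meets $B_{2R}(L)$ is present throughout. By (2), any admissible motion has at most $4\Delta^2R^2$ such edges. Cut $[0,T]$ at the times when they appear, and use the one-sided limits of the graph at the ends of each piece.

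Each piece is admissible by continuity. It is also settled, because its final graph is a subgraph of $\mathcal G(T)$. It therefore suffices to prove $D\le A_*+2rR$ for settled motions.

Consider a settled motion. Since $n>n_0$, some agent $i_1$ is at distance exactly $R$ from $L$, and it stays within $rR$ of the leader. Let $i_0$ have the largest path length among all agents at distance at least $R$ from $L$. Put
$$A_0=\ell_{i_0},\qquad U=B_{R-1}(L)\setminus\{L\}.$$
Then $D\le\ell_{i_1}+2rR\le A_0+2rR$. We assume $A_0\ge A_*$ and derive a contradiction.

### C. Fast Agents Near $i_0$

For $0\le k<R$, the ball $B_k(i_0)$ consists of at most $\Delta R^2$ followers, and $w(B_k(i_0))\ge A_0$. Since $d-\epsilon_0\ge d/2$ and $\frac12r^2\Delta^2R^2\le dA_0/4$, Lemma A.1 gives
$$w(\partial B_k(i_0))\ge\gamma_0\,w(B_k(i_0)).$$
By induction, the sphere of radius $k$ about $i_0$ has weight at least $\gamma_0(1+\gamma_0)^{k-1}A_0$ for $1\le k<R$. For $k_0\le k<R$, it therefore contains a follower $j_k$ with
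$$\ell_{j_k}\ge5\cdot2^MA_0. \tag{7}$$
These agents are distinct, and they lie in $U$ by the choice of $i_0$.

A shortest path from $j_k$ to $i_0$ lies in $B_{2R}(L)$, so it is present throughout. Hence $\|p_{j_k}-p_{i_0}\|_\infty\le rk$, and
$$\Lambda_A(p_{j_k})\le2rk\qquad\text{for all }A\ge A_0. \tag{8}$$

### D. Upper Bound on the Total Excess

Fix a scale $A\in\{2A_0,4A_0,\dots,2^MA_0\}$. Put $\lambda_i=\Lambda_A(p_i)$, and for $i\in U$ define the excess
$$g_i=\Lambda_A(p_i-do_i)-\lambda_i+\epsilon_0 .$$
The neighbor set of $i\in U$ is constant. Convexity, (1) and A4 therefore give
$$\frac1{N_i}\sum_{j\in\mathcal N_i}\lambda_j\ge\Lambda_A(c_i)\ge\lambda_i+g_i-3\epsilon_0 .$$
Consider the sum $\sum_{i\in U}\sum_{j\in\mathcal N_i}(\lambda_j-\lambda_i)$. Edges inside $U$ cancel. Edges to agents at distance $R$ from $L$ contribute at most zero, because those agents have $\lambda_j=0$. Each edge to the leader contributes at most $2r$. Thus
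$$\sum_{i\in U}N_ig_i\le2r\Delta+3\epsilon_0\Delta^2R^2\le3r\Delta. \tag{9}$$

We next show that every $g_i$ is nonnegative. This is clear if $\lambda_i=0$. Otherwise, take an optimal polygon of $p_i$ with $Q$ sides. Its length is at least $A\ge2A_0$. It is also at most $A_0+4rRQ$, because $\|p_i-p_{i_1}\|_\infty\le2rR$. Hence $Q\ge A_0/(4rR)\ge2d/\epsilon_0\ge2$, and Lemma B.1(b) gives
$$g_i\ge\frac{d\lambda_i\min(\lambda_i,d)}{135(\lambda_i+A/Q)^2}\ge0. \tag{10}$$

### E. Lower Bound on the Total Excess

Fix $j=j_k$. Call the scale $A$ *bad* for $j$ if $\Lambda_A(p_j)\ge d/8$ and $\Lambda_{A/2}(p_j)>2\Lambda_A(p_j)$. By (8) and monotonicity in $A$, at most $\log_2(16rR/d)\le M/2$ scales are bad. At every other scale, one of two cases occurs.

- *Case I: $\lambda_j<d/8$.* By (7), $\ell_j\ge5A\ge4A+d$. Lemma B.1(a) gives $g_j\ge d/8$.
- *Case II: $\lambda_j\ge d/8$ and $\Lambda_{A/2}(p_j)\le2\lambda_j$.* The optimal polygon at scale $A$ shows that $\Lambda_{A/2}(p_j)\ge\lambda_j+A/(2Q)$. Hence $A/Q\le2\lambda_j$, and (10) gives $g_j\ge d\min(1,d/\lambda_j)/1215$.

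By (8), both cases yield $g_{j_k}\ge d^2/(2430rk)$. Averaging (9) over the $M$ scales gives
$$\frac{d^2}{4860\,r}\sum_{k=k_0}^{R-1}\frac1k\le3r\Delta,$$
which contradicts (6). ∎

## Appendix D. Proof of Theorem IV.1, P1: Pinned Chains

Write $s_k=p_k-p_{k-1}$. For a chain, (1) reads
$$\tilde e_k=\tfrac12(s_k-s_{k+1})-do_k\quad(1\le k<m),\qquad \tilde e_m=s_m-do_m. \tag{11}$$
Choose $x_m\in(0,\rho_1)$ so close to $\rho_1$ that the recursion $x_k=F(x_{k+1})$ gives $x_1>r$. Then $x_m<\dots<x_1<\rho_\infty$.

Let $\chi_k(t)$ equal $1$ if $\|s_k(t)\|>x_k$, and $0$ otherwise. We have $\chi_1=0$ by A2 and $\chi_m=1$ by A4. We claim that
$$\chi_k\langle s_k,o_k\rangle\ge\chi_{k+1}\langle s_{k+1},o_k\rangle\qquad(1\le k<m). \tag{12}$$
By (11), $\langle s_k,o_k\rangle>\langle s_{k+1},o_k\rangle$. So (12) could fail in only two ways.

- If $\chi_k=0$, $\chi_{k+1}=1$ and $\langle s_{k+1},o_k\rangle>0$, then $\|s_k\|\ge\|s_{k+1}+2do_k\|-2\epsilon>F(x_{k+1})=x_k$. This contradicts $\chi_k=0$.
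- If $\chi_k=1$, $\chi_{k+1}=0$ and $\langle s_k,o_k\rangle<0$, then $\|s_{k+1}\|\ge\|s_k-2do_k\|-2\epsilon>F(x_k)>x_{k+1}$. This contradicts $\chi_{k+1}=0$.

The function $\Phi=\frac12\sum_k\max(\|s_k\|^2-x_k^2,0)$ is absolutely continuous and takes values in $[0,mr^2/2]$. By (12) and A1, almost everywhere,
$$\dot\Phi=\sum_{k=1}^m\chi_k\langle s_k,\dot p_k-\dot p_{k-1}\rangle\ge v_m\langle s_m,o_m\rangle\ge(d-\epsilon)v_m .$$
Thus $\ell_m\le mr^2/(2(d-\epsilon))$. The claim follows from $D\le\ell_m+2mr$. ∎

## Appendix E. Proofs of Theorem IV.1, P2, and Theorem IV.2: Tacking

Write $\operatorname{len}$ for path length, and $\mathcal D(a,x)$ for the closed disc with center $a$ and radius $x$.

### A. One Agent

**Lemma E.1.** *Let $0<\eta\le d/2$, and let $q:[0,1]\to\mathbb R^2$ and $z:[0,1]\to\mathcal D(a,x)$ be Lipschitz. There is a unicycle trajectory $(p,o)$ with piecewise constant inputs and $v\ge0$ such that*
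$$\|p-q\|_\infty\le\eta,\qquad \|z+2do-a\|_\infty\le\sqrt{x^2+4d^2}+3\eta,$$
*and $\operatorname{len}p+d\operatorname{len}o\le C_0(d+\operatorname{len}q+\operatorname{len}z)$, where $C_0$ depends only on $\eta/d$.*

*Proof.* Put $\beta=\eta/d$ and $\zeta=\beta\eta/2$. Split $[0,1]$ into at most $1+(\operatorname{len}q+\operatorname{len}z)/\zeta$ intervals, on each of which both paths have length at most $\zeta$.

On such an interval $[\tau,\tau']$, choose a unit vector $\nu$ with $z(\tau)-a=\|z(\tau)-a\|\nu$. Allow only the headings with $\langle o,\nu\rangle\le\beta$. They satisfy
$$\|z(\tau)+2do-a\|^2\le x^2+4\eta x+4d^2\le\big(\sqrt{x^2+4d^2}+2\eta\big)^2 .$$
Since $\zeta\le\eta$, the second bound holds throughout the interval.

The point $\beta(q(\tau')-q(\tau))/\zeta$ has norm at most $\beta$. The chord of the unit circle through it perpendicular to $\nu$ therefore has allowed endpoints $o',o''$. Hence
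$$q(\tau')-q(\tau)=l'o'+l''o'',\qquad l',l''\ge0,\qquad l'+l''=\eta/2 .$$
Starting at $q(\tau)$, the agent drives these two legs, turning on the spot within the allowed arc. It then turns to a heading that is also allowed on the next interval. Such a heading exists because both arcs exceed a half circle.

The agent stays within $\eta/2+\zeta\le\eta$ of $q$. On each interval it drives $\eta/2$ and turns by at most $6\pi$, which gives the length bound. ∎

### B. The Recursion

Fix a unit vector $u$, a number $\eta\in(0,\epsilon/2]$, and discs $\mathcal D_k=\mathcal D(a_k,x_k)$ for $1\le k\le K$. We construct paths $p_k$ and target links $z_k(t)\in\mathcal D_k$, working from the far end toward the leader.

Start with $p_K(t)=tD'u$, $o_K=u$ and a constant $z_K\in\mathcal D_K$, where $D'\ge4rK$ is arbitrary. Given $p_{k+1}$ and $z_{k+1}$, obtain $(p_k,o_k)$ from Lemma E.1 with $q=p_{k+1}-z_{k+1}$ and $z=z_{k+1}$. Then $\|s_{k+1}-z_{k+1}\|\le\eta$. If $k\ge1$, let $z_k$ be the nearest point of $\mathcal D_k$ to $z_{k+1}+2do_k$.

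Suppose that
$$\|a_k-a_{k+1}\|+F(x_{k+1})+6\eta\le x_k. \tag{13}$$
Then $z_{k+1}+2do_k$ is within $x_k+2\epsilon-3\eta$ of $a_k$, so the projection moves it by at most $2\epsilon-3\eta$. By (11), $\|\tilde e_k\|\le\epsilon-\eta/2$.

Projection onto a disc does not increase length. Therefore $X_k=d+\operatorname{len}p_k+\operatorname{len}z_k$ satisfies $X_k\le C_1X_{k+1}$, and $\ell_L\le C_1X_1$, with $C_1$ depending only on $\eta/d$. If all links have length at most $r$, then $D\ge D'-2rK\ge D'/2$, and so
$$\ell_L\le C_1^K(d+D')\le4C_1^KD. \tag{14}$$

### C. Chains

*Theorem IV.1, P2.* Take $K=m$, $a_k=0$, $x_m=\rho_1+2\eta$, $z_m=x_mu$ and $x_k=F(x_{k+1})+6\eta$. Then (13) holds and $\|\tilde e_m\|\le\epsilon-\eta$. As $\eta\to0$, we have $x_k\to\rho_{m-k+1}<r$. All links are therefore shorter than $r$ when $\eta$ is small.

*Theorem IV.2, P1.* Take $K=m$, $z_m=du$ and $\mathcal D_k=\mathcal D(\frac{r+d_r}2u,x)$, where
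$$\max\Big(\rho_\infty,\ \big|d-\tfrac{r+d_r}2\big|\Big)<x<\tfrac{r-d_r}2 .$$
Since $F(x)<x$, a small $\eta$ independent of $m$ gives (13), together with $\|s_k\|<r$ and $\langle s_k,u\rangle>d_r$. The last inequality separates all pairs of agents. Also $\|\tilde e_m\|\le\eta$. The detour bound is (14).

*Theorem IV.2, P2.* The hypothesis on $\epsilon$ is equivalent to $\rho_\infty<d$. Take $K=m-1$, $z_K=3du$ and $\mathcal D_k=\mathcal D(3du,x)$ with $\rho_\infty<x<d$. Add the last follower at $p_m=p_{m-1}+\frac32du$, with heading $u$.

For a small $\eta$ independent of $m$, condition (13) holds. The last two errors are at most $d/2$ and $d/4+\eta/2$, both below $\epsilon$. Every link has length below $4d$ and $u$-component above $d$. Any two consecutive links have total $u$-component above $4d$. Hence A3 holds and the proximity graph is exactly the chain. The detour bound is again (14).

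### D. Trees

*Theorem IV.2, P3.* Put $x=2d^2/\epsilon$, $\eta=\epsilon/12$ and $H=\lceil12x/\epsilon\rceil+1$. Take a tree rooted at the leader, of depth $K\in\{2H,4H,8H,\dots\}$. A vertex in layer $k<K$ has two children if $k\in\{H,2H,4H,\dots\}$, and one child otherwise. The size $n_k$ of layer $k\ge1$ satisfies $k/H\le n_k\le k$, so $K\le\sqrt{2Hn}$.

First let all agents of layer $k$ share one trajectory $(p_k,o_k)$. Choose the discs as follows.

- In layer $K$, use $\mathcal D((x+d)u,x)$, with $z_K=du$.
- In each branching layer, use $\mathcal D(6xu,4x)$.
- From each of these layers, interpolate center and radius linearly over the next $H-1$ layers toward the root, ending at $\mathcal D(3xu,x)$.
- In all remaining layers, use $\mathcal D(3xu,x)$.

For $y\ge x$ we have $F(y)\le y+2d^2/y-2\epsilon\le y-\epsilon$. At a nonbranching step, the center and the radius each change by at most $\epsilon/4$. Hence (13) holds there.

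At a branching layer we have $\mathcal D_{k+1}=\mathcal D(3xu,x)$. There we replace the projection by $z_k=2z_{k+1}+3do_k$, which lies in $\mathcal D(6xu,4x)$ because $3d\le2x$. The error is $\frac13(s_k-2s_{k+1})-do_k$, of norm at most $\eta$. The leaves also have error at most $\eta$. Estimate (14) persists with a larger $C_1$.

It remains to separate the agents within each layer. Number them $l=0,\dots,n_k-1$, so that vertex $l$ has either the child $l$ or the children $2l,2l+1$. Translate agent $l$ of layer $k$ by
$$\delta\,\frac{kl}{n_k}\,u^\perp,\qquad \delta=\frac{\eta}{4(H+1)}\ge\frac{\epsilon^3}{1296\,d^2}>d_r .$$
The offsets of adjacent agents differ by at most $\delta(H+1)=\eta/4$. All errors therefore remain below $\epsilon$.

Every disc lies in $\{z:\langle z,u\rangle\ge d,\ \|z\|\le10x\}$. Edges thus have length at most $10x+2\eta<r$, and agents in different layers are at least $d-\eta>d_r$ apart. Agents in the same layer are at least $\delta$ apart. The motion is admissible, and (14) with $K\le\sqrt{2Hn}$ completes the proof. ∎
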